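\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\LS}{\Lambda_{\rm S}}
\newcommand{\LF}{\Lambda_{\rm fin}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\title{\bf Regularization by jumps in indefinite mean-field linear-quadratic control: arbitrary open sets of intensities and a threshold with no computable bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Wang and Wang solve indefinite linear-quadratic problems for mean-field jump diffusions by passing to an equivalent definite cost functional. In one of their examples, such a functional exists exactly when the jump intensity is positive. We study the set of intensities for which it exists in general. This set is relatively open in $[0,\infty)$. With bounded time-dependent data every relatively open set occurs, already for a scalar state and a scalar control. With constant data, one Brownian motion and one Poisson process, a Riccati equation of sufficiently high dimension reproduces any polynomial flow on a sphere, up to a time change. We deduce a family of problems with constant rational data, differing only in the terminal weight, in which the set is either empty or a half-line. No algorithm decides which, and the endpoint of the half-line has no computable upper bound. It is also undecidable whether an equivalent definite cost functional exists for every horizon. In all these constructions, the value is $-\infty$ for some initial state whenever the method fails. Thus the same limits apply to every criterion for well-posedness.

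\section{Introduction}

Linear-quadratic (LQ, for short) control of mean-field systems is well understood when the weights are definite. Yong \cite{Yong} obtained the optimal feedback for mean-field diffusions from two Riccati equations. Tang and Meng \cite{TangMeng} did the same for systems with jumps (MF-LQJ problems, for short). In the definite case the jump intensity affects the optimal control but not its existence.

With indefinite weights, noise can decide whether the problem is well posed. This was discovered by Chen et al. \cite{CLZ}, who showed that control-dependent noise can offset a negative control weight. Ait Rami et al. \cite{ACMZ} related the Riccati equation to linear matrix inequalities, and Sun et al. \cite{SLY} characterized its strongly regular solvability by uniform convexity of the cost. Yu \cite{Yu} and Huang and Yu \cite{HuangYu} developed the method of equivalent cost functionals, and Li et al. \cite{LLY} gave a mean-field counterpart. Recently, Ding et al. \cite{DWXZ} and Ma et al. \cite{MLM} treated indefinite jump systems with random coefficients. The criteria in these works are formulated for a given noise.

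Our starting point is the paper of Wang and Wang \cite{WW}. They add to the cost the It\^o differential of a quadratic form built from two matrix functions $H,K$. If the new weights satisfy the standard definiteness condition (S), then the Riccati equations and the Hamiltonian system are solvable. Their Example 5.1 shows that jumps can be essential here: suitable $H,K$ exist for every positive jump intensity, and for no choice of $H,K$ does (S) hold without jumps.

This example suggests three improvements of their results. One could hope that raising the intensity preserves well-posedness, that a test on the data recognizes the problems which jumps can repair, and that the required intensity can be estimated. We show that all three fail in general. Multiply the characteristic measure by $\lambda\ge0$, and let $\LS$ be the set of $\lambda$ for which suitable $H,K$ exist. Our results are as follows.

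(i) The set $\LS$ is relatively open in $[0,\infty)$. It is an interval if the jump sizes depend only on the means of the state and control, as in \cite[Example 5.1]{WW} (Theorem \ref{t:open}). In general, openness is the only restriction: every relatively open set occurs for a scalar problem with bounded time-dependent data (Theorem \ref{t:scalar}).

(ii) For constant data in high dimension, $\LS$ can record the times at which a polynomial flow on a sphere satisfies given polynomial inequalities (Theorem \ref{t:embed}). In particular, for one fixed state equation, the terminal weight can select an arbitrary subfamily of a fixed infinite sequence of intervals (Theorem \ref{t:pattern}).

(iii) For constant rational data, deciding whether $\LS\ne\emptyset$ is exactly as hard as the halting problem. Hardness holds in one fixed dimension, even when $\LS$ is known to be empty or a half-line. The required intensity has no computable bound. For a fixed intensity, solvability on all horizons is undecidable as well (Theorem \ref{t:undec}).

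(iv) In each construction, $\LS$ equals the set of intensities at which the value is finite for all initial states. Hence no weaker sufficient condition avoids these conclusions.

To our knowledge, neither the possible sets $\LS$ nor these decision problems have been determined before. Undecidability is known for other control problems, see Blondel and Tsitsiklis \cite{BT}, and for polynomial differential equations, see Gra\c ca et al. \cite{GBC}. We borrow several ideas. Smale \cite{Smale} placed arbitrary dynamics inside a competitive system by adding a large term that vanishes on an invariant set. Tao \cite{Tao} and Torres de Lizaur \cite{TdL} used quadratic equations with a conserved norm to embed flows in the Euler equations, and Cardona et al. \cite{CMP} combined this with stereographic projection to obtain undecidability. Encoding Diophantine equations by elementary functions goes back to Richardson \cite{Rich}; Laczkovich \cite{Lacz} removed the constant $\pi$ from such encodings. The new step is the embedding into an indefinite Riccati equation with only two scalar noises. It uses a binary tree of iterated stochastic integrals, whose number of leaves grows faster than the number of squares that have to be represented.

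Section 2 formulates the problem. Section 3 treats time-dependent data, and Section 4 treats constant data. Section 5 gives explicit examples, and Section 6 lists what remains open.

\section{Problem formulation}

For a symmetric matrix $M$ we write $M[y]=\langle My,y\rangle$. Let $\nu$ be a L\'evy measure on $\Theta\subseteq\R\setminus\{0\}$ and let $\lambda\ge0$. The filtration is the augmented one generated by a one-dimensional Brownian motion $W$ and an independent Poisson random measure with compensator $\lambda\nu(d\theta)dt$. The compensated measure is $\widetilde N$. Admissible controls are the $\R^m$-valued predictable processes with $\E\int_0^T|u_t|^2dt<\infty$. As in \cite{WW}, the state equation is
\begin{equation}\label{state}
\begin{aligned}
dX={}&(AX+\bar A\E X+Bu+\bar B\E u)\,dt+(CX+\bar C\E X+Du+\bar D\E u)\,dW\\
&+\int_\Theta(EX_-+\bar E\,\E X_-+Fu+\bar F\,\E u)\,\widetilde N(dt,d\theta),\qquad X_0=x\in\R^n,
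\end{aligned}
\end{equation}
and the cost functional is given by
\begin{equation}\label{cost}
\begin{aligned}
2J[u]={}&\E\, G[X_T]+\bar G[\E X_T]+\E\int_0^T\big(Q[X]+2\langle X,Su\rangle+R[u]\big)dt\\
&+\int_0^T\big(\bar Q[\E X]+2\langle \E X,\bar S\E u\rangle+\bar R[\E u]\big)dt .
\end{aligned}
\end{equation}
All data are deterministic and measurable, and none depends on $\lambda$. The functions $E,\bar E,F,\bar F$ are bounded in $L^2(\nu)$ uniformly in $t$, and the other data are bounded. These are the hypotheses (H1)--(H2) of \cite{WW}. In all our constructions $\nu$ is a unit point mass, so that $\widetilde N$ is a compensated Poisson process of rate $\lambda$.

Write $\hat A=A+\bar A$, and similarly for the other data. For symmetric Lipschitz functions $H,K$ on $[0,T]$, define two quadratic forms on $\R^n\times\R^m$ by
\begin{align*}
\M^0_t[y,u]={}&Q[y]+2\langle y,Su\rangle+R[u]+\dot H[y]+2\langle Hy,Ay+Bu\rangle\\
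&+H[Cy+Du]+\lambda\int_\Theta H[Ey+Fu]\,\nu(d\theta),\\
\M^1_t[y,u]={}&\hat Q[y]+2\langle y,\hat Su\rangle+\hat R[u]+\dot K[y]+2\langle Ky,\hat Ay+\hat Bu\rangle\\
&+H[\hat Cy+\hat Du]+\lambda\int_\Theta H[\hat Ey+\hat Fu]\,\nu(d\theta).
\end{align*}
It\^o's formula for $H[X-\E X]+K[\E X]$ gives
\begin{equation}\label{ito}
\begin{aligned}
2J[u]-K_0[x]={}&\E\,(G-H_T)[X_T-\E X_T]+(\hat G-K_T)[\E X_T]\\
&+\int_0^T\Big(\E\,\M^0_t[X-\E X,u-\E u]+\M^1_t[\E X,\E u]\Big)dt .
\end{aligned}
\end{equation}
The right side is twice the equivalent cost functional $J^{HK}$ of \cite{WW}. For this functional, the definiteness condition of \cite{WW} reads as follows.

\medskip
\noindent{\it\textbf{Assumption (S)}}: $H_T\le G$ and $K_T\le\hat G$. For some $\alpha>0$ and almost every $t$,
\[
\M^i_t[y,u]\ge0,\qquad \M^i_t[0,u]\ge\alpha|u|^2\qquad(y\in\R^n,\ u\in\R^m,\ i=0,1).
\]

\begin{definition}
The set $\LS$ of regularizing intensities consists of the $\lambda\ge0$ for which some pair $(H,K)$ satisfies (S). The set $\LF$ consists of the $\lambda\ge0$ for which $\inf_uJ[u]>-\infty$ for every $x\in\R^n$.
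\end{definition}

By \eqref{ito}, $\LS\subseteq\LF$. For $\lambda\in\LS$, \cite[Theorem 3.1]{WW} applied to $J^{HK}$ gives an optimal feedback. The paper \cite{WW} takes $H,K$ continuously differentiable. We allow Lipschitz functions, which is the regularity of Riccati solutions for bounded data. By Lemma \ref{l:strict}, the two conventions agree for constant data.

\section{MF-LQJ problems with time-dependent data}

We begin with two lemmas. The first makes (S) strict.

\begin{lem}\label{l:strict}
If $\lambda\in\LS$, there are $H,K$ and $\delta>0$ such that
\begin{equation}\label{strict}
G-H_T\ge\delta I,\quad \hat G-K_T\ge\delta I,\quad \M^i_t[y,u]\ge\delta(|y|^2+|u|^2)\quad\text{for a.e. }t,\ i=0,1.
\end{equation}
If the data are constant, $H,K$ can be taken to be polynomials with rational coefficients.
\end{lem}

\begin{proof}
Take a pair satisfying (S). Completing the square gives bounded matrices $\Gamma^i_t$ with $\M^i_t[y,u]\ge\alpha|u-\Gamma^i_ty|^2$. Subtract $\phi_tI$ from both $H$ and $K$, where $\phi_t=\varepsilon e^{\kappa(T-t)}$. The new form $\M^i_t$ is at least
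\[
\alpha|u-\Gamma_t^iy|^2+\phi_t\big(\kappa|y|^2-c|y|^2-c|u-\Gamma_t^iy|^2\big),
\]
where $c$ does not depend on $\kappa$ or $\varepsilon$. Taking $\kappa=c+1$ and $c\varepsilon e^{\kappa T}\le\alpha/2$ gives \eqref{strict}.

For constant data, replace $H_t$ by the $C^1$ function $\eta^{-1}\int_0^\eta H_{(1-\eta/T)t+r}\,dr$, and do the same for $K$. The forms $\M^i$ are affine in $(H,K,\dot H,\dot K)$ with constant coefficients, so \eqref{strict} holds with $\delta-O(\eta)$. Fix a small $\eta$ and approximate in $C^1$ by rational polynomials.
\end{proof}

The second lemma identifies $\LS$ and $\LF$ in all our constructions. We split the control as $u=(b,v)\in\R^{m-l}\times\R^l$, where $b$ may be absent.

\begin{lem}\label{l:normal}
Fix $\lambda$, and let $A,\bar A,B,\bar B,\bar G$ vanish. Suppose that $P$ is Lipschitz, that $P_T=G$, and that $H=K=P$ gives
\begin{equation}\label{normal}
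\begin{aligned}
\M^0_t[y,u]&=|b-\Gamma_ty|^2+|v|^2,\\
\M^1_t[y,u]&=|b-\Gamma_ty|^2+\sum_{j=1}^l\big(\Sigma_j(t)v_j^2+2\langle\mathbf e,y\rangle v_j\big),
\end{aligned}
\end{equation}
with $\Gamma$ bounded and $\mathbf e\ne0$ a constant vector.
\begin{itemize}
\item[(i)] If all $\Sigma_j$ are bounded below by a positive constant, then $\lambda\in\LS$.
\item[(ii)] If some $\Sigma_j$ is Lipschitz on a closed interval of positive length and nonpositive at a point of it, then $\inf_uJ[u]=-\infty$ whenever $\langle\mathbf e,x\rangle\ne0$. In particular, $\lambda\notin\LF$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Take $H=P$ and $K_t=P_t-\mathbf e\mathbf e^\top\int_t^T\sum_j\Sigma_j(s)^{-1}ds$. Since there is no drift, $K$ enters $\M^1$ only through $\dot K$. Hence
\[
\M^1_t[y,u]=|b-\Gamma_ty|^2+\sum_j\Sigma_j\big(v_j+\Sigma_j^{-1}\langle\mathbf e,y\rangle\big)^2,
\]
and (S) holds.

(ii) On the given interval $\mathcal I$ we have $\Sigma_j(t)\le L|t-t_0|$ for some $t_0\in\mathcal I$ and $L>0$. Use the feedback $b_t=\Gamma_tX_{t-}$ and the deterministic control
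\[
v_j(t)=-\frac{\langle\mathbf e,x\rangle}{L|t-t_0|+\varepsilon}\,\mathbf 1_{\mathcal I}(t),
\]
with the other components of $v$ equal to zero. This control is admissible. Since $\E X_t=x$, identity \eqref{ito} with $H=K=P$ gives
\[
2J[u]\le P_0[x]-\langle\mathbf e,x\rangle^2\int_{\mathcal I}\frac{dt}{L|t-t_0|+\varepsilon}.
\]
The right side tends to $-\infty$ as $\varepsilon\downarrow0$.
\end{proof}

The next theorem gives the one general property of $\LS$, and two cases in which its shape is simple.

\begin{thm}\label{t:open}
The set $\LS$ is relatively open in $[0,\infty)$. Moreover:
\begin{itemize}
\item[(i)] If (S) holds at $\lambda_0$ for a pair with $H\ge0$, then $[\lambda_0,\infty)\subseteq\LS$.
\item[(ii)] If $E=F=0$, then $\LS$ is an interval, possibly empty.
\end{itemize}
\end{thm}

\begin{proof}
For fixed $H,K$, the forms $\M^i_t$ are affine in $\lambda$ with bounded slope. Thus openness follows from \eqref{strict}. The slope is nonnegative if $H\ge0$, which proves (i).

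For (ii), let $(H^i,K^i)$ satisfy (S) at $\lambda_i$, $i=1,2$. The first Riccati equation of \cite{WW} requires that $P_T=G$ and that, for $H=P$, the Schur complement of the control block of $\M^0$ vanish. When $E=F=0$, it does not involve $\lambda$. For the definite functional $J^{H^iK^i}$ the corresponding equation has a nonnegative solution, see \cite{TangMeng} and \cite[Theorem 3.1]{WW}. Adding $H^i$ to it gives a solution $P\ge H^i$ for $J$ with uniformly positive control block. Such a solution is unique by Gronwall's inequality, so $P$ does not depend on $i$.

The form $\M^1$ is nondecreasing in $H$ and does not involve $\dot H$. Hence $(P,K^i)$ satisfies (S) at $\lambda_i$. With $H=P$ fixed, $\M^1$ is affine in $(K,\lambda)$. Convex combinations therefore give (S) between $\lambda_1$ and $\lambda_2$.
\end{proof}

Without such hypotheses, nothing beyond openness can be said.

\begin{thm}\label{t:scalar}
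For every relatively open $O\subseteq[0,\infty)$ there is a problem with $n=m=1$, $T=2$ and bounded time-dependent data such that $\LS=\LF=O$. Only the weight $\bar R$ depends on $O$.
\end{thm}

\begin{proof}
We take
\[
dX=(E_tX_{-}+\bar F_t\,\E u)\,d\widetilde N,\qquad
2J[u]=\E\int_0^2\big(Q_tX^2+u^2+\bar R_t(\E u)^2+2\,\E X\,\E u\big)dt,
\]
and describe the data as functions of $\tau=2-t$. For $k\ge0$, split $(2^{-k},2^{1-k}]$ into its left half $I_k$ and its right half $I_k'$. Let $\psi$ vanish on each $I_k$. On each $I_k'$, let $\psi$ be the symmetric tent function of height $9$ that vanishes at the endpoints. Put
\[
E=1,\ Q=1\quad\text{on }I_k,\qquad E=0,\ Q=-2^{-k}\psi'\quad\text{on }I_k'.
\]
Then $|Q|\le36$. Call $\tau\in I_k'$ active if $\psi(\tau)=e^\xi$, where $\xi\in[1,2]$ for $k\ge1$ and $\xi\in[0,2]$ for $k=0$. Let $\varrho(r)=\min\{1,\operatorname{dist}(r,[0,\infty)\setminus O)\}$, with $\varrho=1$ if $O=[0,\infty)$. At active times put
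\[
\bar F=1,\qquad \bar R=e^\xi(\xi-1)+\varrho(2^k\xi).
\]
At all other times put $\bar F=\bar R=0$.

Let $\ell(\tau)$ be the measure of $(0,\tau)\cap\bigcup_kI_k$. The equation $dP/d\tau=\lambda E^2P+Q$ with $P|_{\tau=0}=0$ has the Lipschitz solution
\[
P=\int_0^{\ell(\tau)}e^{\lambda r}dr-2^{-k}\psi(\tau),\qquad\tau\in I_k\cup I_k'.
\]
Since $E\bar F=0$, \eqref{normal} holds with $\mathbf e=1$ and $\Sigma=1+\bar R+\lambda\bar F^2P$. Thus $\Sigma=1$ at inactive times. On $I_k'$ we have $\ell=2^{-k}$. Writing $\mu=2^{-k}\lambda$, we obtain at active times
\begin{equation}\label{bregman}
\Sigma=e^\mu-e^\xi-e^\xi(\mu-\xi)+\varrho(2^k\xi)\ \ge\ \tfrac12(\mu-\xi)^2+\varrho(2^k\xi).
\end{equation}

Let $\lambda\in O$. For each $k$, the right side of \eqref{bregman} is continuous and positive on the compact range of $\xi$. It is at least $1/8$ when $k\ge1$ and $2^{-k}\lambda\le1/2$. Hence $\inf\Sigma>0$, and $\lambda\in\LS$ by Lemma \ref{l:normal}(i).

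Let $\lambda\notin O$. The numbers $2^k\xi$ at active times cover $[0,\infty)$, so $\lambda=2^k\xi$ at some active time. There $\Sigma=0$. The active times in $I_k'$ form two closed intervals on which $\Sigma$ is Lipschitz. Lemma \ref{l:normal}(ii) gives $\lambda\notin\LF$.
\end{proof}

\section{MF-LQJ problems with constant data}

In Theorem \ref{t:scalar}, the set $O$ is stored in a function of time. With constant data, a complicated set has to be produced by the Riccati equation itself.

Let $f:\R^d\to\R^d$ and $w_1,\dots,w_l:\R^d\to\R$ be polynomial. We call $z_0\in\R^d$ \emph{spherical} if the solution of
\begin{equation}\label{ode}
\dot z=f(z),\qquad z(0)=z_0,
\end{equation}
exists and satisfies $|z(s)|=1$ for all $s\ge0$. We use the operator $\D=4\sigma\partial_\sigma^2+2\partial_\sigma$, which satisfies
\begin{equation}\label{chain}
\frac{d^2}{d\tau^2}\varphi(\lambda\tau^2)=\lambda(\D\varphi)(\lambda\tau^2).
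\end{equation}
Vectors of $\R^{1+k}$ are written $y=(y_0,y')$.

\begin{lem}\label{l:sos}
There are positive integers $h,k,m_0,\kappa$ with
\begin{equation}\label{count}
2^h\ge m_0+k+1+l,
\end{equation}
matrices $M_1,\dots,M_{m_0}\in\R^{k\times(1+k)}$ and vectors $\omega_1,\dots,\omega_l\in\R^k$ with the following property. For every spherical $z_0$ there is a smooth $p:[0,\infty)\to\R^k$ such that
\begin{align}
2y_0\langle\D^{h+1}p,y'\rangle&=\kappa^2|y|^2-\sum_{i=1}^{m_0}\langle p,M_iy\rangle^2\qquad(y\in\R^{1+k}),\label{sos}\\
1+2\langle p(\sigma),\omega_j\rangle&=w_j(z(\arsinh\sigma))\qquad(1\le j\le l).\label{read}
\end{align}
Each $(\D^ip)(0)$ is a fixed polynomial function of $z_0$. If $f$ and the $w_j$ have rational coefficients, then so do these polynomials, and $M_i,\omega_j$ are rational.
\end{lem}

\begin{proof}
Let $r\ge2$ be an integer bounding the degrees of $f$ and the $w_j$. Put $s=\arsinh\sigma$ and
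\[
\zeta=(z(s),\sech s,\tanh s)\in\R^{d+2}.
\]
Then $|\zeta|^2=2$, and $\partial_s\zeta$ is a polynomial in $\zeta$ of degree at most $r$. Since $\partial_\sigma=(\sech s)\partial_s$ and $\sigma\partial_\sigma=(\tanh s)\partial_s$, we have
\[
\D=\big(4(\tanh s)\partial_s+2\big)\circ(\sech s)\partial_s .
\]
Thus $\D$ maps polynomials in $\zeta$ to polynomials in $\zeta$, by a rule independent of $z_0$, and raises the degree by at most $2r$.

Fix $h$ for the moment and put $q=2r(h+1)$. Let $p$ list the $k=\binom{q+d+2}{d+2}$ monomials in $\zeta$ of degree at most $q$, including $1$. Then \eqref{read} holds for suitable $\omega_j$. Also $(\D^ip)(0)$ is a polynomial in $\zeta|_{\sigma=0}=(z_0,1,0)$. Expanding $(1+|\zeta|^2)^q=3^q$ gives
\begin{equation}\label{norm}
\sum_{i=1}^k\mu_ip_i^2=1
\end{equation}
with positive rational $\mu_i$.

The components of $\D^{h+1}p$ have degree at most $2q$ in $\zeta$. Every monomial of such degree is a product of two components of $p$. Hence there are constants $c_{ii'j}$ with
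\[
2y_0\langle\D^{h+1}p,y'\rangle=\sum_{i,i',j=1}^kc_{ii'j}\,(p_iy_0)(p_{i'}y_j).
\]
For a large integer $\kappa$, the quadratic form
\[
\kappa^2\sum_{i=1}^k\sum_{j=0}^k\mu_it_{ij}^2-\sum_{i,i',j=1}^kc_{ii'j}\,t_{i0}t_{i'j}
\]
in the $k(k+1)$ independent variables $t_{ij}$ is positive definite. It is therefore a sum of $m_0=4k(k+1)$ squares of linear forms. In the rational case these forms can be taken rational: diagonalize over $\mathbb Q$ and write each positive coefficient as a sum of four rational squares. Substituting $t_{ij}=p_iy_j$ and using \eqref{norm} gives \eqref{sos}.

Finally, $k$ and $m_0$ grow polynomially in $h$, so \eqref{count} holds for large $h$.
\end{proof}

The negative squares in \eqref{sos} will come from minimizing over the control. Each square in \eqref{sos} needs its own copy of $p$, and a binary tree supplies these copies from two noises.

\begin{lem}\label{l:tree}
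Let $c\ge0$ be an integer. There is a problem with constant data, in which only $G=G(z_0)$ depends on $z_0$, with the following property. For every spherical $z_0$, every $T>0$ and every $\lambda\ge0$, the hypotheses of Lemma \ref{l:normal} hold with
\begin{equation}\label{Sigma}
\Sigma_j(t)=w_j\big(z(\arsinh(\lambda\tau^2))\big)+c\lambda(1-\tau),\qquad\tau=T-t.
\end{equation}
The map $z_0\mapsto G(z_0)$ is polynomial. If $f$ and the $w_j$ have rational coefficients, then so does this map, and all other data are rational.
\end{lem}

\begin{proof}
Take the objects of Lemma \ref{l:sos}, and define a symmetric matrix $V(\sigma)$ by
\[
V(\sigma)[y]=y_0^2+2y_0\langle p(\sigma),y'\rangle .
\]
Let $\beta$ range over the binary words of length $|\beta|\le h$, including the empty word $\emptyset$. The control is $u=(b,v)\in\R^{m_0}\times\R^l$. To each word of length $h$ we assign a linear map $L_\beta(y,b,v)$ with values in $\R^{1+k}$. By \eqref{count}, we can assign the maps
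\[
(b_i,M_iy)\ \ (1\le i\le m_0),\qquad(\kappa y_j,0)\ \ (0\le j\le k),\qquad(v_j,v_j\omega_j)\ \ (1\le j\le l)
\]
to distinct words. The remaining words get the zero map. By \eqref{sos} and \eqref{read},
\begin{equation}\label{leaves}
\sum_{|\beta|=h}V[L_\beta(y,b,v)]=\sum_i\big(b_i+\langle p,M_iy\rangle\big)^2+(\D^{h+1}V)[y]+\sum_jw_j(z(\arsinh\sigma))\,v_j^2 .
\end{equation}

The state consists of vectors $\xi^\beta,\eta^\beta\in\R^{1+k}$ for each $\beta$, and a vector $\gamma\in\R^l$. Its equation is
\begin{equation}\label{tree}
\left\{\begin{aligned}
d\xi^\beta&=\eta^{\beta0}\,dW+\eta_-^{\beta1}\,d\widetilde N&&\text{if }|\beta|<h,\\
d\xi^\beta&=L_\beta(\eta^\emptyset,b,\E v)\,dW&&\text{if }|\beta|=h,\\
d\eta^\beta&=\xi^\beta\,dW&&\text{if $\beta$ ends in }1,\\
d\eta^\beta&=\xi_-^\beta\,d\widetilde N&&\text{if $\beta$ ends in $0$ or }\beta=\emptyset,\\
d\gamma&=\E v\,d\widetilde N.
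\end{aligned}\right.
\end{equation}
With $\gamma^1$ the first component of $\gamma$, the cost is
\begin{equation}\label{treecost}
\begin{aligned}
2J[u]={}&\E\Big(\sum_\beta(\D^{h-|\beta|}V)(0)[\xi^\beta_T]+c|\gamma_T|^2\Big)\\
&+\E\int_0^T\Big(|v-\E v|^2-c|\gamma|^2+2\,\E\gamma^1\sum_j\E v_j\Big)dt .
\end{aligned}
\end{equation}
This problem has the form \eqref{state}--\eqref{cost}, with no drift and $\bar G=0$. The claims on dependence on $z_0$ and on rationality follow from Lemma \ref{l:sos}.

For $-1\le j\le h$, put $U_j(\tau)=(\D^{h-j}V)(\lambda\tau^2)$. By \eqref{chain} and $U_j'(0)=0$,
\begin{equation}\label{Uj}
U_j'(\tau)=\lambda\int_0^\tau U_{j-1}(r)\,dr\qquad(0\le j\le h).
\end{equation}
Let $\lambda_\beta=\lambda$ if $\beta$ ends in $1$, and $\lambda_\beta=1$ otherwise. Define the block diagonal matrix $P_t$ by
\[
P_t[(\xi,\eta,\gamma)]=\sum_\beta\Big(U_{|\beta|}(\tau)[\xi^\beta]+\lambda_\beta\int_0^\tau U_{|\beta|-1}(r)[\eta^\beta]\,dr\Big)+c(1-\tau)|\gamma|^2 .
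\]
Then $P_T=G$. We compute $\M^0$ and $\M^1$ for $H=K=P$, using $\dot P=-\partial_\tau P$.
\begin{itemize}
\item The variable $\xi^\beta$ contributes $-U_{|\beta|}'[\xi^\beta]$ through $\dot P$. Through the noise of $\eta^\beta$ it contributes $\lambda\int_0^\tau U_{|\beta|-1}[\xi^\beta]\,dr$, whichever of the two noises drives $\eta^\beta$. These terms cancel by \eqref{Uj}.
\item For $\beta\ne\emptyset$, the variable $\eta^\beta$ contributes $-\lambda_\beta U_{|\beta|-1}[\eta^\beta]$ through $\dot P$. Through the first equation of \eqref{tree}, at the parent of $\beta$, it contributes the opposite amount.
\item The variable $\eta^\emptyset$ contributes $-U_{-1}[\eta^\emptyset]$ through $\dot P$. The second equation of \eqref{tree} contributes \eqref{leaves} at $\sigma=\lambda\tau^2$ and $y=\eta^\emptyset$, where $v$ is replaced by $0$ in $\M^0$. The middle term of \eqref{leaves} cancels $-U_{-1}[\eta^\emptyset]$.
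\item The term $c|\gamma|^2$ from $\dot P$ cancels the running cost $-c|\gamma|^2$. The noise of $\gamma$ contributes $c\lambda(1-\tau)|v|^2$ to $\M^1$.
\end{itemize}
The other running costs contribute $|v|^2$ to $\M^0$ and $2\gamma^1\sum_jv_j$ to $\M^1$. We obtain \eqref{normal} and \eqref{Sigma}. Here the $i$th component of the feedback is $-\langle p(\lambda\tau^2),M_i\eta^\emptyset\rangle$, and $\mathbf e$ is the coordinate vector of $\gamma^1$.
\end{proof}

The Schur complement of the control block of $\M^0$ vanishes in \eqref{normal}. So the matrix $P$ just constructed solves the first Riccati equation of \cite{WW}, and the components of $z(\arsinh(\lambda\tau^2))$ are among its entries.

We next prepare two flows. The first is a topological horseshoe, cf. Kennedy and Yorke \cite{KY}. We write $\mathbb N=\{0,1,2,\dots\}$.

\begin{lem}\label{l:horse}
There are polynomials $f,w_1,w_2$ on $\R^6$ such that, for every $\mathcal A\subseteq\mathbb N$, some spherical $z_0$ satisfies
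\[
\{s\ge0:w_1(z(s))>0,\ w_2(z(s))>0\}=\bigcup_{k\in\mathcal A}(2k,2k+1).
\]
\end{lem}

\begin{proof}
Let $\chi$ be smooth, with $\chi(r)=\operatorname{sign}r$ for $|r|\ge1$. Let $\kappa_1,\kappa_2\ge0$ be smooth and $2$-periodic, supported modulo $2$ in $(1,\frac32)$ and $(\frac32,2)$ respectively, each with integral $\log4$ over a period. Consider
\[
\dot y_1=\kappa_2(s)\big(y_1-\tfrac83\chi(y_2)\big),\qquad\dot y_2=-\kappa_1(s)\big(y_2-\tfrac83\chi(y_1)\big).
\]
A solution starting at $(y_1,y_2)\in\mathcal R_\pm=\{|y_1\mp2|\le1,\ |y_2|\le3\}$ is constant on $[0,1]$. It stays in $[-4,4]^2$ on $[0,2]$, and its value at time $2$ is $(4(y_1\mp2),\ y_2/4\pm2)$.

Approximate the vector field uniformly on $[0,2]\times[-5,5]^2$ by a trigonometric polynomial of period $2$ in $s$ and period $20$ in $y_1,y_2$. By Gronwall's inequality, we can arrange that the solutions starting in $\mathcal R_\pm$ change by less than $1/5$ on $[0,2]$. Let $\mathcal P$ be the time-$2$ map of the new equation. It sends $\mathcal R_\pm$ into $\{|y_2|<3\}$. It sends the left edge of each rectangle into $\{y_1<-3\}$ and the right edge into $\{y_1>3\}$.

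Call a path in $[-3,3]^2$ from the left side to the right side a crossing. For either sign, every crossing has a subpath in $\mathcal R_\pm$ whose image under $\mathcal P$ is a crossing. Iterating gives nested compact parameter intervals. A common point yields a solution with $y(2k)\in\mathcal R_+$ for $k\in\mathcal A$ and $y(2k)\in\mathcal R_-$ for $k\notin\mathcal A$. On $[2k,2k+1]$, the function $\sin(\pi y_1/10)$ is then positive in the first case and negative in the second.

Let $z$ consist of the cosines and sines of $\pi s$, $\pi y_1/10$ and $\pi y_2/10$, divided by $\sqrt3$. Then $|z|=1$, and $z$ solves a polynomial equation independent of $\mathcal A$. Take $w_1=\sin\pi s$ and $w_2=\sin(\pi y_1/10)$, which are linear in $z$.
\end{proof}

For the second flow, let $\mathcal H\subseteq\mathbb N$ be the halting set. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is a polynomial $\Delta(a,x_1,\dots,x_k)$ with integer coefficients such that $a\in\mathcal H$ if and only if $\Delta(a,\cdot)$ has a zero in $\mathbb Z^k$.

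\begin{lem}\label{l:halt}
There are polynomials $f,w$ with rational coefficients and a computable sequence of rational spherical points $z_0^a$, $a\in\mathbb N$, whose trajectories $z^a$ have the following properties. If $a\notin\mathcal H$, then $w(z^a(s))<0$ for all $s\ge0$. If $a\in\mathcal H$, there is $s_a>0$ such that $w(z^a(s))$ has the sign of $s-s_a$ for all $s\ge0$.
\end{lem}

\begin{proof}
Choose an integer polynomial $\Xi(a,x)$ that bounds every $|\partial_{x_j}\Delta(a,x')|$ for $|x'-x|_\infty\le1/2$. A large multiple of a power of $1+a^2+|x|^2$ will do. For $s\ge0$ define
\[
\varepsilon=\frac1{1+s},\qquad\varpi=2\arctan s,\qquad x_j=\frac{\sin(s^j)}{\cos^2(s^j)+\varepsilon}\quad(1\le j\le k),
\]
\[
\Phi=(2k+1)\Big(\Delta(a,x)^2+\Xi(a,x)^2\sum_j\big(\sin^2(\varpi x_j)+4\varepsilon^2x_j^2\big)\Big),\qquad
\Psi(s)=\int_0^se^{r(1-2\Phi(r))}dr .
\]
The function $\Psi$ is strictly increasing. Also $0<\pi-\varpi=2\int_s^\infty(1+r^2)^{-1}dr\le4\varepsilon$.

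Suppose that $a\notin\mathcal H$, and let $x^*$ be an integer vector nearest to $x=x(s)$. Then
\[
|x_j-x^*_j|\le\tfrac12|\sin\pi x_j|\le|\sin\varpi x_j|+2\varepsilon|x_j|.
\]
Consequently,
\[
1\le|\Delta(a,x^*)|\le|\Delta(a,x)|+\Xi(a,x)\sum_j\big(|\sin\varpi x_j|+2\varepsilon|x_j|\big).
\]
The Cauchy--Schwarz inequality gives $\Phi\ge1$. Hence $\Psi<1$ on $[0,\infty)$.

Suppose that $\Delta(a,x^*)=0$ with $x^*\in\mathbb Z^k$. Choose $\vartheta_j\in(-\pi/2,\pi/2)$ with $\sin\vartheta_j/\cos^2\vartheta_j=x_j^*$. By continuity, there is a neighborhood of $\vartheta$ in $(\R/2\pi\mathbb Z)^k$ such that $\Phi(s)\le1/2$ whenever $s$ is large and $(s,s^2,\dots,s^k)$ lies in it. For every nonconstant real polynomial $\phi$, integration by parts shows that $\int_0^se^{i\phi(r)}dr$ is bounded in $s$. By Weyl's criterion, the curve $(s,\dots,s^k)$ is equidistributed on the torus. Thus $\Phi\le1/2$ on a set of infinite measure, and $\Psi(s)\to\infty$.

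Now consider the functions of $s\ge0$, indexed by $a$, that are components of the solution of a fixed autonomous polynomial system over $\mathbb Q$ with rational initial values computable from $a$. This class contains $s$, $a$ and the rational constants. By adjoining variables, it is closed under sums, products, integration from $0$, and reciprocals of nonvanishing functions. It is also closed under $\exp$, $\sin$ and $\cos$ of functions vanishing at $0$. Hence it contains $\Psi$. So $\Psi=y_1$ for the solution $y$ of such a system $\dot y=g(y)$.

Put $\rho=2/(1+|y|^2)$ and $z=(\rho y,\rho-1)$. Then $|z|=1$ and $z(0)$ is rational. Since $\dot\rho=-\rho^2\langle y,g(y)\rangle$, the derivative $\dot z$ is a polynomial in $(y,\rho)$. For a large integer $r$, therefore, $\rho^r\dot z=f(z)$ with $f$ a rational polynomial independent of $a$. Because $0<\rho\le2$, the map $s\mapsto\int_0^s\rho^{-r}$ is a homeomorphism of $[0,\infty)$. In this new time, $z$ solves \eqref{ode}. The function $w=\rho y_1-2\rho=\rho(\Psi-2)$ is affine in $z$ and has the required signs.
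\end{proof}

We can now state the main results for constant data. All problems in them are driven by one Brownian motion and one Poisson process.

\begin{thm}\label{t:embed}
For any polynomials $f,w_1,\dots,w_l$ there is a problem with constant data and $T=1$, in which only $G$ depends on $z_0$, such that for every spherical $z_0$
\[
\LS=\LF=\{\sinh s:\ s\ge0,\ w_j(z(s))>0\text{ for }1\le j\le l\}.
\]
The data are rational if $z_0$ and the coefficients of $f$ and the $w_j$ are rational.
\end{thm}

\begin{proof}
Apply Lemma \ref{l:tree} with an integer $c\ge2\max_j\max_{|z|=1}|\langle\nabla w_j(z),f(z)\rangle|$. For $0\le\tau\le1$, formula \eqref{Sigma} gives $\partial_\tau\Sigma_j\le c\lambda\tau-c\lambda\le0$. Thus $\Sigma_j$ is smooth and has minimum $w_j(z(\arsinh\lambda))$, attained at $\tau=1$. The conclusion follows from Lemma \ref{l:normal}.
\end{proof}

\begin{thm}\label{t:pattern}
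There are a state equation and running weights with constant coefficients and $T=1$ such that, for every $\mathcal A\subseteq\mathbb N$, some terminal weight $G$ gives
\[
\LS=\LF=\bigcup_{k\in\mathcal A}\big(\sinh 2k,\ \sinh(2k+1)\big).
\]
\end{thm}

\begin{proof}
Combine Theorem \ref{t:embed} with Lemma \ref{l:horse}.
\end{proof}

\begin{thm}\label{t:undec}
\begin{itemize}
\item[(i)] There is a computable sequence of problems with constant rational data and $T=1$, indexed by $a\in\mathbb N$ and differing only in $G$, such that
\[
\LS=\LF=\begin{cases}(\lambda_a,\infty)\ \text{ with }0<\lambda_a<\infty,&a\in\mathcal H,\\ \emptyset,&a\notin\mathcal H.\end{cases}
\]
\item[(ii)] For every computable $g:\mathbb N\to\mathbb N$, there are infinitely many $a\in\mathcal H$ with $\lambda_a>g(a)$.
\item[(iii)] For constant rational data and $T=1$, the problem of deciding whether $\LS\ne\emptyset$ is many-one equivalent to the halting problem.
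\item[(iv)] Fix $\lambda=1$. There is a second computable sequence of constant rational data, differing only in $G$, with the following property. If $a\notin\mathcal H$, then (S) can be satisfied for every horizon $T$. If $a\in\mathcal H$, then for all large $T$ the value is $-\infty$ at some initial state.
\end{itemize}
\end{thm}

\begin{proof}
(i) Apply Theorem \ref{t:embed} to the flow of Lemma \ref{l:halt}, and put $\lambda_a=\sinh s_a$. The weight $G$ is a fixed rational polynomial in $z_0^a$, so it is computable from $a$.

(ii) Otherwise, after changing finitely many values of $g$, we have $\lambda_a\le g(a)$ for all $a\in\mathcal H$. The number $w\big(z^a(\arsinh(g(a)+1))\big)$ is then positive for $a\in\mathcal H$ and negative for $a\notin\mathcal H$. The trajectory stays on the unit sphere, so Euler's method with its standard error bound computes this number to any accuracy. Its sign would decide $\mathcal H$, which is impossible.

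(iii) Part (i) reduces the halting problem to the question whether $\LS\ne\emptyset$. Conversely, enumerate the rational numbers $\lambda\ge0$ and $\delta>0$ and the rational polynomial matrices $H,K$. For each choice, \eqref{strict} is a first-order statement about real polynomials, so it is decidable by Tarski's theorem \cite{Tarski}. By Theorem \ref{t:open} and Lemma \ref{l:strict}, this search stops exactly when $\LS\ne\emptyset$.

(iv) Apply Lemma \ref{l:tree} with $c=0$ to the flow of Lemma \ref{l:halt} and the polynomial $-w$. Then $\Sigma=-w(z^a(\arsinh\tau^2))$. If $a\notin\mathcal H$, this function is continuous and positive for all $\tau\ge0$. If $a\in\mathcal H$, it vanishes at $\tau=(\sinh s_a)^{1/2}$. Lemma \ref{l:normal} gives both claims.
\end{proof}

By \cite[Theorems 4.1 and 4.2]{WW}, for constant data (S) can be satisfied exactly when the two Riccati equations have solutions with uniformly positive control blocks. Part (iv) therefore shows that the existence of such solutions on all horizons is undecidable.

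\section{Examples}

We first place the example of \cite{WW} in this picture. We then give two small problems in which the monotone behavior of that example is lost.

\medskip
{\it\textbf{Example 5.1}}: In \cite[Example 5.1]{WW}, the jump size is $e^{-\theta}\E u$ for $\theta\ge1$. Moreover $G=2$, $\hat R=-2$ and $\hat D=1$. With $\delta=\int_{[1,\infty)}e^{-2\theta}\nu(d\theta)>0$, the control block of $\M^1$ is $-2+(1+\lambda\delta)H_t$. At $\lambda=0$ it cannot be uniformly positive, because $H_T\le2$. For $\lambda>0$, the pair found in \cite{WW} satisfies (S) with $H\equiv2$. Thus $\LS=(0,\infty)$, and both special cases of Theorem \ref{t:open} apply.

\medskip
{\it\textbf{Example 5.2}}: Infinitely many alternations occur with constant integer data, $n=3$ and $m=1$. Let $T=1$, $\xi\in\mathbb C\cong\R^2$ and $\gamma\in\R$. Consider
\[
d\xi=\E u\,dW+(1+i)\xi_-\,d\widetilde N,\qquad d\gamma=\E u\,d\widetilde N,
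\]
\[
2J[u]=\E\Big(\operatorname{Im}(\xi_T^2)+2\gamma_T^2+\int_0^1\big((u-\E u)^2-2\gamma^2+2\,\E\gamma\,\E u\big)dt\Big).
\]
With $\tau=1-t$, take $P_t[(\xi,\gamma)]=\operatorname{Im}(e^{2i\lambda\tau}\xi^2)+2(1-\tau)\gamma^2$. Since $(1+i)^2=2i$, we obtain \eqref{normal} with $\Sigma=\sin(2\lambda\tau)+2\lambda(1-\tau)$. This function is nonincreasing in $\tau$, so
\[
\LS=\LF=\{\lambda\ge0:\sin2\lambda>0\}.
\]

\medskip
{\it\textbf{Example 5.3}}: The data in Theorem \ref{t:scalar} are discontinuous. For $n=2$ and $m=1$ they can be taken smooth. Given a relatively open $O\subseteq[0,\infty)$, choose a smooth $\varrho\ge0$ on $[0,1]$ whose zero set is the closed set $\{t<1:t/(1-t)^2\notin O\}\cup\{1\}$. Let $T=1$, and consider the real states
\[
d\xi=\gamma_-\,d\widetilde N,\qquad d\gamma=(1-t)\,\E u\,d\widetilde N,
\]
\[
2J[u]=\E\Big(-2\gamma_T^2+\int_0^1\big(2\xi^2+2\gamma^2+(u-\E u)^2+(t^2+\varrho(t))(\E u)^2+2\,\E\xi\,\E u\big)dt\Big).
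\]
For $P_t=\operatorname{diag}\big(2(1-t),\ \lambda(1-t)^2-2t\big)$, we obtain \eqref{normal} with
\[
\Sigma(t)=\big(t-\lambda(1-t)^2\big)^2+\varrho(t).
\]
This function has a zero in $[0,1]$ exactly when $\lambda\notin O$. Hence $\LS=\LF=O$.

\section{Concluding remarks}

The regularizing effect of jumps found in \cite{WW} has a simple form under the hypotheses of Theorem \ref{t:open}. In general, the regularizing intensities can form any relatively open set. For constant rational data, a search through equivalent cost functionals finds a regularizing intensity whenever one exists. No procedure can also recognize all the cases in which none exists.

The state and control dimensions in Theorems \ref{t:pattern} and \ref{t:undec} are fixed but large, and we have not estimated them. We do not know the least dimension in which undecidability occurs, or whether it occurs with a scalar control. The constructions rely on exact identities and say nothing about generic data. Finally, our undecidability results quantify over the intensity or the horizon. They leave open whether (S) is decidable when both are prescribed.

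\end{document}
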